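\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ts}{t^{\star}}

\title{Early-Stopped Mirror Descent via a Shifted Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Va\v{s}kevi\v{c}ius, Kanade and Rebeschini showed that mirror descent on the
unregularized squared loss meets the offset condition before it leaves a
Bregman ball around the reference point. In discrete time, their proof takes
three lemmas and two summations. We give a direct proof from one inequality.
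The idea is to measure progress in the Bregman divergence of
$\psi-\eta R_n$, where $\psi$ is the mirror map, $\eta$ the step-size and
$R_n$ the empirical risk. Each step lowers this potential by at least $\eta$
times the quantity in the offset condition, which bounds both the stopping
time and the radius of the ball. The proof needs only that $\psi-\eta R_n$
is convex. It also removes the noise term from the bound on the stopping
time, leaving a bound that is attained.
\end{abstract}

\section{Introduction}

Given a sample $(x_1,y_1),\dots,(x_n,y_n)$ with real labels, least squares
regression looks for a predictor in a family
$\{g_\alpha:\alpha\in\R^m\}$ by decreasing the empirical risk. For linear
models and kernel methods there is a matrix $Z\in\R^{n\times m}$ with
$g_\alpha(x_i)=(Z\alpha)_i$, and this risk is
\[
  R_n(\alpha)=\frac1n\sum_{i=1}^n\bigl(g_\alpha(x_i)-y_i\bigr)^2
  =\frac1n\norm{Z\alpha-y}_2^2 .
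\]
An exact minimizer of $R_n$ may overfit. One remedy is to run an iterative
method and halt it early. For gradient descent with kernels, the resulting
estimator was related to localized complexity measures in
\cite{raskutti,wei}.

Va\v{s}kevi\v{c}ius, Kanade and Rebeschini \cite{vkr} obtained such a
relation for general mirror maps. Their statistical bounds all rest on one
deterministic theorem, which has a continuous-time and a discrete-time
version \cite[Theorems 1 and 2]{vkr}.\footnote{All statements and numbering
quoted from \cite{vkr} refer to its arXiv version.} In this paper we prove
both versions from the definitions. The original continuous-time argument is
already short, and we only trim it. The simplification is in discrete time,
where most of the work in \cite{vkr} lies.

\subsection{Background}

The sample is fixed throughout, and
$\norm{g}_n^2=\frac1n\sum_{i=1}^n g(x_i)^2$.

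\paragraph{Bregman divergences.}
For any differentiable function $f$, let
\[
  D_f(u,v)=f(u)-f(v)-\ip{\nabla f(v)}{u-v}.
\]
This expression is linear in $f$, and $D_f\ge0$ exactly when $f$ is convex.
Given a norm, $f$ is \emph{$\beta$-smooth} if
$D_f(u,v)\le\frac\beta2\norm{u-v}^2$ for all $u,v$, and
\emph{$\rho$-strongly convex} if $D_f(u,v)\ge\frac\rho2\norm{u-v}^2$ for all
$u,v$. Since $R_n$ is a quadratic with Hessian $\frac2nZ^{\mathsf T}Z$,
Taylor's formula gives
\begin{equation}\label{eq:taylor}
  D_{R_n}(\alpha',\alpha)=\tfrac1n\norm{Z(\alpha-\alpha')}_2^2
  =\norm{g_\alpha-g_{\alpha'}}_n^2 .
\end{equation}

\paragraph{Mirror descent.}
Let the \emph{mirror map} $\psi$ be convex and differentiable on an open
convex set $\mathcal D\subseteq\R^m$. A mirror descent path
\cite{nemirovsky,beck} is a curve or a sequence $(\alpha_t)_{t\ge0}$ in
$\mathcal D$ satisfying, respectively,
\begin{align}
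  \tfrac{d}{dt}\alpha_t
    &=-\bigl(\nabla^2\psi(\alpha_t)\bigr)^{-1}\nabla R_n(\alpha_t),
    \label{eq:flow}\\
  \nabla\psi(\alpha_{t+1})
    &=\nabla\psi(\alpha_t)-\eta\nabla R_n(\alpha_t).
    \label{eq:step}
\end{align}
In \eqref{eq:flow}, $\psi$ is twice differentiable with invertible Hessian;
in \eqref{eq:step}, $\eta>0$ is the step-size. As in \cite{vkr}, we take the
path as given. Strict convexity of $\psi$ and surjectivity of $\nabla\psi$,
which make \eqref{eq:step} uniquely solvable, are not used below.

\paragraph{The offset condition.}
Fix a reference point $\alpha'\in\mathcal D$ and a tolerance
$\varepsilon>0$. In the notation of \cite{vkr}, put
\begin{equation}\label{eq:notation}
  \delta_t=R_n(\alpha_t)-R_n(\alpha'),\quad
  r_t=\norm{g_{\alpha_t}-g_{\alpha'}}_n^2,\quad
  \ts=\inf\{t\ge0:\delta_t+r_t\le\varepsilon\},
\end{equation}
where $\inf\emptyset=\infty$. The inequality $\delta_t+r_t\le\varepsilon$ is
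the \emph{offset condition}. It comes from the work of Liang, Rakhlin and
Sridharan \cite{liang}, where a condition of this kind bounds the excess risk
of an estimator by the offset Rademacher complexity of its range. To apply
that theory one must show that $\ts$ is finite and locate $\alpha_{\ts}$.
These are the two assertions of the theorem.

\section{Summary of Techniques and Main Results}

Along the flow \eqref{eq:flow}, the potential $D_\psi(\alpha',\alpha_t)$
falls at speed $\delta_t+r_t$, so it keeps falling until time $\ts$. Along
the iteration \eqref{eq:step}, the same potential obeys
\begin{equation}\label{eq:old}
  D_\psi(\alpha',\alpha_{t-1})-D_\psi(\alpha',\alpha_t)
  \ge\eta(\delta_t+r_{t-1}),
\end{equation}
which is \cite[Lemma 3]{vkr}. Here $\delta$ and $r$ carry different indices,
so the stopping rule does not control the sign of the right-hand side. One
has to sum, regroup and estimate the boundary terms.

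We work instead with the \emph{shifted mirror map}
\[
  \varphi=\psi-\eta R_n .
\]
Both hypotheses become simpler in terms of $\varphi$. The step-size condition
makes $\varphi$ convex, and the update rule reads
$\nabla\varphi(\alpha_{t-1})=\nabla\psi(\alpha_t)$. Now take the tangent
plane of $\varphi$ at $\alpha_{t-1}$ and raise it until it passes through the
graph at $\alpha_t$. The height of the graph over the plane at $\alpha'$ is
$D_\varphi(\alpha',\alpha_{t-1})$ before the move and
$D_\varphi(\alpha',\alpha_t)+\eta(\delta_t+r_t)$ after it. So the potential
$D_\varphi(\alpha',\alpha_t)$ falls by at least $\eta(\delta_t+r_t)$, with
matching indices, and we can finish as in continuous time.

\paragraph{Summary of contributions:}
\begin{enumerate}
\item We prove the discrete-time theorem from the single chain
  \eqref{eq:key} below. It replaces the three-point identity, the derivation
  of \eqref{eq:old}, the regrouping of sums and the averaging over iterates.
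\item We obtain the same Bregman balls as \cite{vkr}, with smaller bounds on
  $\ts$ and, in discrete time, under a weaker hypothesis.
\item We show that our discrete-time bound on $\ts$ is attained. The same
  example shows that the bound stated in \cite{vkr} has to be rounded up to
  an integer, as it is in the proof given there
  (Appendix~\ref{app:rounding}).
\end{enumerate}

\subsection{Comparison with Related Work}

The discrete-time proof in \cite{vkr} has five parts. Lemma 1 there is
equivalent to \eqref{eq:taylor}. Lemma 2 is the three-point identity of Chen
and Teboulle \cite{chen}. Lemma 3 derives \eqref{eq:old} from these two.
Then \eqref{eq:old} is summed and averaged to bound $\ts$, and summed again
to bound the radius. The link between \eqref{eq:taylor} and the offset
condition, and the stopping rule \eqref{eq:notation}, are due to that paper.
Its journal version \cite{krv} treats strongly convex Lipschitz losses, and
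Wegel, Kur and Rebeschini \cite{wegel} use the theorem to derive sharp bounds
in Gaussian regression.

Two recent analyses of early-stopped mirror descent also go through the
three-point identity for $D_\psi$. Paik, Zhou, Telgarsky and Tibshirani
\cite[Theorem 2]{paik} bound $\delta_t$ by a telescoping argument for general
convex objectives. They discard $r_t$, so their inequality does not contain
the offset term. Sch\"olpple, Liu and Steinwart \cite{schoelpple} bound the
norm of an iterate in terms of any comparator with the same empirical risk.

The shifted mirror map is known in optimization. Its convexity is the
relative smoothness condition of Bauschke, Bolte and Teboulle \cite{bbt} and
of Lu, Freund and Nesterov \cite{lfn}. Combining that condition with the
three-point identity is the standard short route to inequalities such as
\eqref{eq:old}; see \cite{teboulle}, and see Azizan and Hassibi
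\cite{azizan} for an exact identity of this type. That route would shorten
Lemma 3 of \cite{vkr} and leave the other four parts in place.

Closest to our argument is the observation of Ahookhosh, Themelis and
Patrinos \cite{ahookhosh} that a Bregman gradient step for $\psi$ is a
Bregman proximal point step for $\varphi$. Faust, Fawzi and Saunderson
\cite{faust} use the same view to simplify the analysis of the
difference-of-convex algorithm. We claim neither this idea nor a new one-step
inequality: the two ends of \eqref{eq:key} rearrange to \eqref{eq:old}. Our
contribution is to notice that the guaranteed decrease of $D_\varphi$ is
precisely the quantity in the offset condition, so that the whole theorem can
be read off from one monotone sequence. None of the results cited in this
section is used in the proofs.

\section{Main Results}\label{sec:main}

In both theorems, $\alpha_0,\alpha'\in\mathcal D$ and $\varepsilon>0$ are
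arbitrary, and $\ts$ is defined by \eqref{eq:notation}. We begin in
continuous time. The proof is that of \cite{vkr} without the averaging step,
which saves a factor of $2$ in the bound on $\ts$.

\begin{theorem}\label{thm:continuous}
Let $(\alpha_t)$ satisfy \eqref{eq:flow}. Then
$\ts\le D_\psi(\alpha',\alpha_0)/\varepsilon$, and
\begin{enumerate}
\item $D_\psi(\alpha',\alpha_t)\le D_\psi(\alpha',\alpha_0)$
  whenever $0\le t\le\ts$;
\item $R_n(\alpha_{\ts})-R_n(\alpha')
  +\norm{g_{\alpha_{\ts}}-g_{\alpha'}}_n^2\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the chain rule, \eqref{eq:flow} and \eqref{eq:taylor},
\[
  \tfrac{d}{dt}D_\psi(\alpha',\alpha_t)
  =\ip{\nabla R_n(\alpha_t)}{\alpha'-\alpha_t}=-(\delta_t+r_t),
\]
which is less than $-\varepsilon$ for $t<\ts$. Hence
$0\le D_\psi(\alpha',\alpha_t)\le D_\psi(\alpha',\alpha_0)-t\varepsilon$ for
every real $t\in[0,\ts]$. This gives the bound on $\ts$ and part 1. Part 2
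holds because $\delta_t+r_t$ is continuous in $t$.
\end{proof}

We turn to discrete time. The assumption in \cite{vkr} is that $R_n$ is
$\beta$-smooth and $\psi$ is $\rho$-strongly convex in a common norm, with
$\eta\le\rho/\beta$. In that case
\[
  D_{\psi-\eta R_n}(u,v)\ge\tfrac12(\rho-\eta\beta)\norm{u-v}^2\ge0,
\]
so the next theorem applies.

\begin{theorem}\label{thm:discrete}
Let $(\alpha_t)$ satisfy \eqref{eq:step}, and let $\varphi=\psi-\eta R_n$ be
convex on $\mathcal D$. Then
$\ts\le\lceil D_\psi(\alpha',\alpha_0)/(\eta\varepsilon)\rceil$, and
\begin{enumerate}
\item $D_\psi(\alpha',\alpha_t)\le D_\psi(\alpha',\alpha_0)+\eta R_n(\alpha')$
  whenever $0\le t\le\ts$;
\item $R_n(\alpha_{\ts})-R_n(\alpha')
  +\norm{g_{\alpha_{\ts}}-g_{\alpha'}}_n^2\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_t=D_\varphi(\alpha',\alpha_t)$, which equals
$D_\psi(\alpha',\alpha_t)-\eta r_t$ by \eqref{eq:taylor}. Since
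$D_\varphi\ge0$ and $\nabla\varphi(\alpha_{t-1})=\nabla\psi(\alpha_t)$, for
every $t\ge1$ we have
\begin{equation}\label{eq:key}
\begin{aligned}
  V_{t-1}
  &\ge D_\varphi(\alpha',\alpha_{t-1})-D_\varphi(\alpha_t,\alpha_{t-1})\\
  &=\varphi(\alpha')-\varphi(\alpha_t)
    -\ip{\nabla\psi(\alpha_t)}{\alpha'-\alpha_t}\\
  &=D_\psi(\alpha',\alpha_t)+\eta\delta_t
  \;=\;V_t+\eta(\delta_t+r_t).
\end{aligned}
\end{equation}
If $\ts=0$ we are done. Otherwise $r_0>0$, because $r_0=0$ would force
$\delta_0=0$. Thus $V_0<D_\psi(\alpha',\alpha_0)$, and by \eqref{eq:key} the
potential drops by at least $\eta\varepsilon$ at each time $1\le t<\ts$.
Therefore
\[
  0\le V_{t-1}<D_\psi(\alpha',\alpha_0)-(t-1)\eta\varepsilon
  \qquad\text{for every integer }1\le t\le\ts .
\]
This gives the bound on $\ts$, and part 2 then holds by the definition of
$\ts$. For the same $t$, the last line of \eqref{eq:key} and
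$R_n(\alpha_t)\ge0$ give part 1:
\[
  D_\psi(\alpha',\alpha_t)\le V_{t-1}-\eta\delta_t
  \le D_\psi(\alpha',\alpha_0)+\eta R_n(\alpha').\qedhere
\]
\end{proof}

Parts 1 and 2 are exactly the conclusions of \cite[Theorem 2]{vkr}. The bound
on the stopping time is stated there as $\ts\le B$, where
\begin{equation}\label{eq:B}
  B=\frac{D_\psi(\alpha',\alpha_0)}{\eta\varepsilon}
    +\frac{R_n(\alpha')}{\varepsilon},
\end{equation}
while the proof there establishes $\ts\le\lceil B\rceil$.
Theorem~\ref{thm:discrete} always implies $\ts\le\lceil B\rceil$. It also
implies $\ts\le B$ whenever $\varepsilon\le R_n(\alpha')$, that is, whenever
the tolerance is below the noise level. Without some such restriction the
unrounded bound is false, as Proposition~\ref{prop:sharp} shows.

\section{Selected Applications of the Main Results}

Theorems~\ref{thm:continuous} and~\ref{thm:discrete} supply the same offset
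condition and the same Bregman balls that the statistical arguments of
\cite{vkr} start from, and we do not repeat those arguments. We show instead
how the proof applies in three settings.

\subsection{Kernel Regression}

Let $K$ be a kernel matrix, possibly singular, and take $Z=K$ and
$\psi(\alpha)=\alpha^{\mathsf T}K\alpha$. The iteration
$\alpha_{t+1}=\alpha_t-\frac\eta n(K\alpha_t-y)$ studied in \cite{vkr}
satisfies \eqref{eq:step}, as one sees on multiplying by $2K$. The Hessian of
$\varphi$ is $2(K-\frac\eta nK^2)$. So the hypothesis of
Theorem~\ref{thm:discrete} holds exactly when
$\eta\,\lambda_{\max}(K/n)\le1$, and no norm has to be chosen.

\subsection{Strongly Convex Losses}

Strongly convex losses are considered in \cite{krv}. Let
$R_n(\alpha)=\frac1n\sum_i\ell((Z\alpha)_i,y_i)$, where $\ell$ is
non-negative, and is differentiable and $\gamma$-strongly convex in its first
argument for some $\gamma>0$. In \eqref{eq:notation}, redefine
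\[
  r_t=D_{R_n}(\alpha',\alpha_t)
  \ge\tfrac\gamma2\norm{g_{\alpha_t}-g_{\alpha'}}_n^2 .
\]
This definition takes the place of \eqref{eq:taylor}, and $r_0=0$ still
forces $\delta_0=0$. Both proofs therefore go through unchanged, with part 2
becoming
$R_n(\alpha_{\ts})-R_n(\alpha')
+\frac\gamma2\norm{g_{\alpha_{\ts}}-g_{\alpha'}}_n^2\le\varepsilon$.

\subsection{Constrained Updates}

Let $C\subseteq\mathcal D$ be a convex set containing $\alpha'$. Suppose that
each $\alpha_t$, $t\ge1$, minimizes
$\eta\ip{\nabla R_n(\alpha_{t-1})}{\alpha}+D_\psi(\alpha,\alpha_{t-1})$ over
$\alpha\in C$. First-order optimality gives
\[
  \ip{\nabla\psi(\alpha_t)-\nabla\varphi(\alpha_{t-1})}{\alpha'-\alpha_t}\ge0 .
\]
The first equality in \eqref{eq:key} then becomes ``$\ge$''. This was the
only use of the update rule, so Theorem~\ref{thm:discrete} holds for these
iterates as well.

\section{Future Directions}

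Our argument depends on $\varphi$ being the same function at every step. With
stochastic gradients the shift changes from one step to the next, and with
momentum the update no longer has the form
$\nabla\varphi(\alpha_{t-1})=\nabla\psi(\alpha_t)$. We do not know whether
these methods have an equally simple potential whose decrease is governed by
the offset condition.

\appendix
\section{On the Rounding in the Stopping Time}\label{app:rounding}

This appendix is not needed for the proofs in Section~\ref{sec:main}. It
shows that the ceiling in Theorem~\ref{thm:discrete} is necessary, however
many steps are taken.

\begin{proposition}\label{prop:sharp}
For every integer $T\ge1$ there is an instance, satisfying all the
assumptions of \cite[Theorem 2]{vkr}, in which
\[
  \ts=T=\bigl\lceil D_\psi(\alpha',\alpha_0)/(\eta\varepsilon)\bigr\rceil>B,
\]
with $B$ as in \eqref{eq:B}. In particular, no $t\le B$ satisfies the offset
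condition.
\end{proposition}

\begin{proof}
Take $n=m=1$, $Z=1$, $y=0$, $\alpha'=0$ and $\eta=1$. Then
$R_n(\alpha)=\alpha^2$ is $2$-smooth and $\delta_t+r_t=2\alpha_t^2$. For
$q>1$, writing $s_+=\max(s,0)$, let
\[
  \psi(\alpha)=\alpha^2+\frac{(\alpha-1)_+^2}{q-1},\qquad \alpha_0=q^{T-1}.
\]
This $\psi$ is differentiable and $2$-strongly convex, its derivative is onto
$\R$, and $\eta=\rho/\beta$. The update \eqref{eq:step} reads
\[
  (q-1)\alpha_{t+1}+(\alpha_{t+1}-1)_+=(\alpha_t-1)_+ ,
\]
so $\alpha_t=q^{T-1-t}\ge1$ for $t<T$, and $\alpha_T=0$. Hence $\ts=T$ for
every $\varepsilon\in(0,2)$. On the other hand,
\[
  D_\psi(0,\alpha_0)=\alpha_0^2+\frac{\alpha_0^2-1}{q-1}
  =\sum_{j=0}^{2T-2}q^j ,
\]
which is less than $2T$ when $q$ is close enough to $1$. For such a $q$,
choose $\varepsilon$ with $D_\psi(0,\alpha_0)/T<\varepsilon<2$. Since
$R_n(\alpha')=0$, we have $B=D_\psi(0,\alpha_0)/\varepsilon$, and so
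$T-\frac12<B<T$.
\end{proof}

\end{document}
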